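\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Robust Dynamic Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study dynamic matching without priors. Cohorts of agents arrive i.i.d.\ from an unknown distribution and wait until they are matched. Matches are irreversible, and their nonnegative values are discounted by a factor $\delta$. We seek rules that earn a fixed fraction of the optimum under every prior and after every history. If matches have at most $k$ members, then clearing the market with probability $(1-\delta)/(k-\delta)$ in each round guarantees the fraction $(k-1)^{k-1}/k^k$, whatever the types and match values. For each $k\ge2$ there is a market in which no rule guarantees more. The guarantee is $4/27$ for triples and $1/4$ for pairs, the same as Schlag and Zapechelnyuk found for a single searcher. The guarantee $1/4$ also holds for many-to-one matching with monotone subadditive production. If waiting agents leave independently at a known common rate, a different rule guarantees $1/16$ for pairs.

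\bigskip
\noindent\emph{JEL Classification:} C78, D47, D81, D83
\end{abstract}

\maketitle

\section{Introduction}

Suppose that you run a clearinghouse. Participants register over time, and you decide whom to match with whom, and when. A match made today cannot be undone when a better partner registers tomorrow, but postponing it is costly. How long to wait depends on who is likely to come. A Bayesian answer requires a prior over the arrival process, and then the solution of a dynamic program whose state is the entire pool of waiting agents. Explicit solutions are known only for special markets, typically with few types.

\citet{SZ} propose a way to do without the prior. They ask for a rule that earns a fixed fraction of the Bayesian optimum under every prior and after every history, and they call the rule \emph{dynamically robust} if this fraction is as large as possible. For one individual who searches with recall among unbounded i.i.d.\ offers, they show that the fraction is $1/4$. They close by naming matching as a problem to which the approach should be extended.\footnote{Here and below we refer to the 2020 arXiv version of their paper.} It is not evident that any positive fraction survives this step. A searcher makes one irreversible decision. In a market such decisions recur and interact, and most of the value may come from matches none of whose members has arrived yet.

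In this paper we determine exactly what can be guaranteed across all markets with a given match size. Our setting is as follows. In each round a cohort of agents arrives, drawn independently from a distribution that the planner does not know. The planner observes the agents' types and may form any disjoint matches, which we call teams. Unmatched agents wait. The types and the nonnegative values of teams are arbitrary, and values are discounted by a known factor $\delta$.

Our first result is that a market of pairs admits the same guarantee as a single searcher. Let the planner clear the market with probability $(1-\delta)/(2-\delta)$ in each round, by forming a matching of maximal value among those present. This rule earns at least $1/4$ of the optimum, under every prior and after every history. The same is true when firms can hire any number of workers, provided that production is monotone and subadditive. In two-sided markets with transfers, the guarantee can be given simultaneously to every group of types that might break away and form its own market.

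Our second and main result concerns teams of up to $k$ members, as in ride pooling or multiway exchange. Clearing the market with probability $(1-\delta)/(k-\delta)$ guarantees the fraction
\[
\rho_k=\frac{(k-1)^{k-1}}{k^k}.
\]
For each $k\ge 2$ there is a market in which no rule does better, however it uses the history and whatever the discount factor. For $k\ge3$ this bound needs a new argument. A planner might try to act quickly when a valuable team has just been completed, and slowly while its members are still trickling in. We use secret sharing to build a market in which she cannot tell these two situations apart, although she knows the value of every team and observes every type.

Our third result allows agents to leave without notice, independently and at a known common rate. A rule that clears a randomly chosen part of the pool then guarantees $1/16$ in every market of pairs, for all discount factors and departure rates. Here we do not find the exact constant, but show that it lies between $1/16$ and $1/4$.

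Two features of the solution without departures are worth noting.

First, the timing of clearing should be random. Matching on arrival and batching at fixed intervals, the two most familiar designs, guarantee nothing in a two-sided market in which some type has unbounded match values. Yet the timing need not respond to the thickness of the market, or to anything else that has been observed.

Second, the loss from not knowing the distribution is governed by complementarity. The guarantee does not depend on the number of agents or types. It is $1/4$ for firms that hire any number of substitutable workers, but it falls to $4/27$ once a team requires three members.

\subsection*{Alternative Approaches to Dynamic Matching}
One approach solves the Bayesian problem in a structured market. \citet{Unver} does so for kidney exchange, \citet{BLY} for a market with two types on each side, and \citet{LMT} for buyers and sellers who, as in our model, wait and discount. \citet{ALO} compare greedy and patient matching in a large random market with departures. \citet{KAG} bound the regret of periodic clearing in multiway matching in terms of a parameter that depends on the arrival rates. \citet{AS} and \citet{ANNS} obtain constant-factor guarantees for stochastic markets with abandonment. This line of work starts from a specified arrival process.

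Another approach is competitive analysis, which needs no prior. \citet{ABDJSS} study adversarial arrivals when each agent can wait at no cost for a fixed number of rounds. \citet{EKW} and \citet{LZZ} minimize the sum of matching and delay costs, and the former use exponential timers to decide when to match. \citet{KRTV} and \citet{EFGT} study agents who arrive in random order, where each match must include the latest arrival. The guarantees in these papers are evaluated once, at the outset. We are not aware of an earlier guarantee for general matching markets that holds under every prior and after every history.

\subsection*{Other Related Literature}
The criterion, the use of a constant stopping probability, and the value $1/4$ for search are due to \citet{SZ}. Our lower bounds compare a market with a random subsample of itself. Subsampling is a standard device in the literature on random-order arrivals, and the fact that a random half of a set retains half of a subadditive value is well known \citep[see][]{Feige}. Our upper bound for $k\ge3$ uses the polynomial secret sharing scheme of \citet{Shamir}.

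\section{Model}

\subsection{Setting}
A \emph{market} consists of a Borel set $X$ of types and a function $w$ that assigns a value $w(S)\ge0$ to each finite set $S$ of agents. This value depends only on the agents' types, and $w(\varnothing)=0$. A set $S$ with $w(S)>0$ is a \emph{team}. The \emph{surplus} $f(S)$ of a finite set $S$ is the largest total value of disjoint teams contained in $S$. Note that $f$ is nondecreasing. All functions and rules are assumed to be measurable.

In each round $t=0,1,2,\dots$ a finite, possibly empty, \emph{cohort} of agents arrives. Cohorts are i.i.d.\ with a distribution $F$, called the \emph{environment}. Types within a cohort may be correlated in any way. The \emph{pool} consists of the agents who have arrived and are not yet matched. After observing the new cohort, the planner may form any disjoint teams from the pool. These teams leave, and all other agents wait. A team $S$ that is formed $t$ rounds from now is worth $\delta^t w(S)$, where $\delta\in(0,1)$.

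A \emph{history} $h$ lists the cohorts up to and including the current round, and the teams formed in earlier rounds. A \emph{decision rule} $p$ assigns to each history a lottery over collections of disjoint teams in the pool. It may depend on the market and on $\delta$, but not on $F$.

We single out three kinds of markets.
\begin{itemize}
\item A market is \emph{pairwise} if every team has two members.
\item A pairwise market is \emph{two-sided} if the types split into two sides and each team has one member from each side. It is \emph{unbounded} if $\sup_y w(\{x,y\})=\infty$ for some type $x$. An example is an exchange for a homogeneous good in which buyers' valuations have no upper bound.
\item A market is \emph{many-to-one} if each team consists of one firm and a set of workers. Production is \emph{monotone and subadditive} if, for each firm $i$, the function $v_i(W)=w(\{i\}\cup W)$ is nondecreasing and satisfies $v_i(W\cup W')\le v_i(W)+v_i(W')$.
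\end{itemize}
Sequential search with recall is the two-sided market in which one side consists of a single agent and offers arrive on the other side.

\subsection{Bayesian Decision Making}
Given a history $h$, we count rounds from $h$, so the current round is round $0$. Let $U_p(F,h)$ be the expected discounted value of the teams that rule $p$ forms from $h$ on, when future cohorts are drawn from $F$. The \emph{optimal payoff} is
\[
V(F,h)=\sup\nolimits_p U_p(F,h).
\]
For a Bayesian planner whose posterior over environments at $h$ is $\mu$, define $U_p(\mu,h)=\int U_p(F,h)\,d\mu(F)$ and $V(\mu,h)=\sup_pU_p(\mu,h)$.

It is convenient to view discounting as a random horizon. Let $T$ be independent of everything else and unobserved, with $\Pr(T\ge t)=\delta^t$. Then
\begin{equation}\label{e:horizon}
U_p(F,h)=\E\big[\text{total value of the teams formed in rounds }0,\dots,T\big].
\end{equation}

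\subsection{Performance Criterion}
Following \citet{SZ}, we evaluate a rule by its \emph{performance ratio}
\[
R_p=\inf_{h}\ \inf_{F}\ \frac{U_p(F,h)}{V(F,h)},
\]
where the infima are over all histories and environments with $0<V(F,h)<\infty$. A rule is \emph{dynamically robust} in a given market if no rule has a higher performance ratio in that market.

The criterion suits a clearinghouse that answers to members who disagree about future arrivals. At no point can a member argue, on the basis of her own beliefs, that a change of policy would multiply the remaining payoff by more than $1/R_p$.

\subsection{First Insights}
Three observations of \citet{SZ} have counterparts in our setting.

\subsubsection{Irrelevance of Priors}
A guarantee for each environment is a guarantee for each belief. Indeed, if $U_p(F,h)\ge rV(F,h)$ for all $F$, then
\[
U_p(\mu,h)\ge r\int V(F,h)\,d\mu(F)\ge rV(\mu,h).
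\]

\subsubsection{Irrelevance of Histories}
One may wish to count only the environments that could have generated $h$. This changes none of our results. Our lower bounds hold for all environments. Our upper bounds use only environments with finite support, to which the next proposition applies.

\begin{proposition}\label{p:hist}
Suppose that team sizes are bounded and that $F$ has finite support. For each history $h$ there are environments $F_\eta$, $\eta\in(0,1)$, that give positive probability to every cohort in $h$, such that $U_p(F_\eta,h)\to U_p(F,h)$ uniformly in $p$ as $\eta\to0$.
\end{proposition}

\subsubsection{Necessity to Randomize}
A rule is \emph{deterministic} if it uses no lotteries. Matching on arrival and clearing at fixed intervals are examples.

\begin{proposition}\label{p:det}
In an unbounded two-sided market, every deterministic rule has performance ratio zero.
\end{proposition}

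Both propositions are proved in Appendix \ref{a:first}.

\section{Pairwise and Many-to-One Markets}\label{s:pairs}

To \emph{clear} the market is to form teams whose total value is the surplus of the pool. \emph{Random clearing with probability $q$} is the rule that, in each round, clears the market with probability $q$ and otherwise forms no team.

\begin{theorem}\label{t:pairs}
Let the market be pairwise, or many-to-one with monotone and subadditive production. Random clearing with probability $q=\frac{1-\delta}{2-\delta}$

(a) has a performance ratio of at least $1/4$;

(b) is dynamically robust if the market is two-sided and unbounded.
\end{theorem}

Let us explain where the constant comes from. Under random clearing, the expected discount factor at the next clearing is
\begin{equation}\label{e:s}
s=\frac{q}{1-\delta(1-q)}.
\end{equation}
A pair that is already present yields the fraction $s$ of its value. Next, consider an agent who waits for a rare and valuable partner, and who will be given a worthless match if the market clears first. Weighted by discounting, the partner arrives in time with probability $1-s$. The pair must then wait for the clearing, so it yields the fraction $s(1-s)$. This is the tradeoff of sequential search, and it leads to $s=1/2$.

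The new case is a pair of two rare agents, neither of whom has arrived. Both must come before the clearing, so the first clearing yields only the fraction $s(1-s)^2$. Unlike search, however, a market goes on after it has cleared. The later clearings multiply this fraction by exactly $1/(1-s)$, which restores $s(1-s)$. The proof shows that this accounting remains valid when many potential matches compete for the same agents.

\subsection{Proof of Theorem \ref{t:pairs}}
The main step reduces the dynamic problem to a static comparison between a set of agents and a random subsample of it. Fix an environment $F$ and a history $h$ with pool $P$. Let $C_1,C_2,\dots$ be the future cohorts, and let
\[
Z=C_1\cup\dots\cup C_T.
\]
Let $Z'$ be obtained from $Z$ by retaining each cohort independently with probability $1-s$.

\begin{proposition}\label{p:static}
In every market, $V(F,h)\le\E f(P\cup Z)$. If $p$ is random clearing with probability $q\in(0,1)$, and $s$ is given by \eqref{e:s}, then
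\begin{equation}\label{e:static}
U_p(F,h)\ge s\,\E f(P\cup Z')+\frac{s^2}{1-s}\,\E f(Z').
\end{equation}
\end{proposition}

\begin{proof}
The teams that any rule forms in rounds $0,\dots,T$ are disjoint subsets of $P\cup Z$. So the first claim follows from \eqref{e:horizon}.

Let $\hat\delta=\delta(1-q)$. By \eqref{e:s},
\begin{equation}\label{e:ids}
s=\frac q{1-\hat\delta},\qquad 1-s=\frac{(1-\delta)(1-q)}{1-\hat\delta}=(1-\delta s)(1-q).
\end{equation}
The horizon $T$ is geometric on $\{0,1,\dots\}$ with mean $\delta/(1-\delta)$. Independent thinning of a geometric variable gives a geometric variable. So the number of cohorts in $Z'$ is geometric with mean $(1-s)\delta/(1-\delta)=\hat\delta/(1-\hat\delta)$, that is, it equals $n$ with probability $(1-\hat\delta)\hat\delta^n$. Given their number, these cohorts are i.i.d.\ with distribution $F$.

The first clearing occurs in round $n\ge0$ with probability $q(1-q)^n$. Its expected discounted value is therefore
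\[
\sum_{n\ge0}q\hat\delta^n\,\E f(P\cup C_1\cup\dots\cup C_n)=s\,\E f(P\cup Z').
\]
As $f$ is nondecreasing, each later clearing yields at least the surplus of the cohorts that have arrived since the preceding clearing. Discounted to the date of the preceding clearing, this amounts in expectation to
\[
\sum_{n\ge1}q(1-q)^{n-1}\delta^n\,\E f(C_1\cup\dots\cup C_n)=\frac s{1-q}\,\E f(Z').
\]
The expected discount factors at successive clearings are $s,\ s(\delta s),\ s(\delta s)^2,\dots$, and they sum to $s/(1-\delta s)$. The intervals between clearings are independent of each other and of the cohorts. So, by \eqref{e:ids}, the later clearings together yield at least $\frac{s^2}{1-s}\E f(Z')$.
\end{proof}

We now prove part (a). For $q=\frac{1-\delta}{2-\delta}$ we have $s=1/2$. Hence $Z\setminus Z'$ has the same distribution as $Z'$, and \eqref{e:static} becomes
\begin{equation}\label{e:cut}
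U_p(F,h)\ge\tfrac12\,\E\big[f(P\cup Z')+f(Z\setminus Z')\big].
\end{equation}
Condition on $T$ and the cohorts, and fix disjoint teams with total value $f(P\cup Z)$. The unordered partition $\{P\cup Z',\,Z\setminus Z'\}$ can be generated by sending each of the blocks $P,C_1,\dots,C_T$ to one of two parts according to independent fair coins.

Write one of the fixed teams as $\{i\}\cup W$, where $i$ is the firm or, for a pair, either member. Let $W'$ consist of the members of $W$ who are in the same part as $i$. Reversing the coins of all blocks other than that of $i$ turns $W'$ into a set $W''$ with the same distribution, and $W'\cup W''=W$. Therefore
\[
2\,\E\, w(\{i\}\cup W')=\E\big[w(\{i\}\cup W')+w(\{i\}\cup W'')\big]\ge w(\{i\}\cup W).
\]
For a firm the inequality is subadditivity. For a pair it holds because $W'$ or $W''$ equals $W$.

The sets $\{i\}\cup W'$ obtained from different teams are disjoint, and each lies within one part. So the expectation in \eqref{e:cut} is at least $\frac12\E f(P\cup Z)$, which by Proposition \ref{p:static} is at least $\frac12V(F,h)$. This proves part (a).

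Part (b) is essentially Theorem 2(b) of \citet{SZ}, as an unbounded two-sided market contains their search problem. Appendix \ref{a:quarter} gives a short direct proof that also covers departures. \qed

\subsection{Stability}
So far the guarantee concerns the market as a whole. A group of participants might still hope to gain much more by running a market of its own. With transfers, such gains can be bounded for many groups at once.

Let the market be two-sided. By \citet{SS}, every pool $S$ has a \emph{core allocation}, which consists of payoffs $u_i\ge0$ that sum to $f(S)$ and satisfy $u_i+u_j\ge w(\{i,j\})$ for all distinct $i,j\in S$. Computing it requires no prior. A \emph{club} at history $h$ consists of a subset of the pool, together with all future agents whose types lie in a given Borel set.

\begin{proposition}\label{p:club}
Let a two-sided market be cleared with probability $\frac{1-\delta}{2-\delta}$ in each round, and let the surplus at each clearing be divided according to a core allocation. For every history, environment, and club, the expected discounted sum of the members' payoffs is at least $1/4$ of the optimal payoff of the market that consists of the club alone.
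\end{proposition}

\begin{proof}
At each clearing, the members who are present receive in total at least their own surplus. The parts of the cohorts that belong to the club are i.i.d. So the proofs of Proposition \ref{p:static} and Theorem \ref{t:pairs}(a) apply, with the pool and the cohorts replaced by their intersections with the club.
\end{proof}

\section{General Markets}\label{s:teams}

We now allow any complementarity among the members of a team, and restrict only its size. Recall that $\rho_k=(k-1)^{k-1}/k^k$, so
\[
\rho_k=\max_{s\in[0,1]}s(1-s)^{k-1},
\]
with the maximum attained at $s=1/k$.

\subsection{Dynamically Robust Performance}

\begin{theorem}\label{t:teams}
Let $k\ge2$.

(a) In every market whose teams have at most $k$ members, random clearing with probability $q=\frac{1-\delta}{k-\delta}$ has a performance ratio of at least $\rho_k$.

(b) There is a market with countably many types, whose teams have exactly $k$ members, in which no decision rule has a performance ratio above $\rho_k$, for any $\delta\in(0,1)$. In this market the rule in part (a) is dynamically robust.
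\end{theorem}

Table \ref{tab} lists some values of $\rho_k$. For large $k$ it is close to $1/(ek)$.

\begin{table}[htb]
\[
\begin{array}{r|cccccc}
k & 2 & 3 & 4 & 5 & 6 & 10\\ \hline
\rho_k & 0.250 & 0.148 & 0.105 & 0.082 & 0.067 & 0.039
\end{array}
\]
\caption{\small The best guarantee across markets with teams of at most $k$ members.}\label{tab}
\end{table}

\begin{proof}[Proof of part (a)]
For $q=\frac{1-\delta}{k-\delta}$, equation \eqref{e:s} gives $s=1/k$. Condition on $T$ and the cohorts, and fix disjoint teams with total value $f(P\cup Z)$. We bound each surplus in \eqref{e:static} from below by the value of the fixed teams that the relevant set contains.

A team with a member in $P$ meets at most $k-1$ cohorts. So it lies in $P\cup Z'$ with probability at least $(1-s)^{k-1}$, and its value enters \eqref{e:static} with a weight of at least $s(1-s)^{k-1}$. A team with no member in $P$ lies in $Z'$ with probability at least $(1-s)^k$, and it then counts in both terms. Its weight is at least
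\[
\Big(s+\frac{s^2}{1-s}\Big)(1-s)^k=s(1-s)^{k-1}.
\]
Hence $U_p(F,h)\ge\rho_k\,\E f(P\cup Z)\ge\rho_kV(F,h)$.
\end{proof}

The proof of part (b) is in Appendix \ref{a:teams}.

\begin{remark}
The bound $\E f(P\cup Z)$ also applies to a planner who foresees all future cohorts. So the guarantees in Theorems \ref{t:pairs}(a) and \ref{t:teams}(a) hold against this stronger benchmark.
\end{remark}

\subsection{Worst-Case Markets}
We now sketch the argument for part (b). Let $d=k-1$, and suppose that every team needs one particular agent, the \emph{host}, and $d$ guests. The planner must decide when to use the host. She should worry that $d$ rare guests are still to come and will form a far better team than any she has now.

If the first $d-1$ of these guests were useless on arrival, she could wait patiently through their arrivals and hurry once the team is complete. We prevent this with a random sequence of guests that has two properties.
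\begin{enumerate}
\item[(i)] Given the guests so far, the next $d$ guests come in a uniformly random order.
\item[(ii)] Any $d$ consecutive guests form, with the host, a team that is far better than every team available earlier.
\end{enumerate}
Property (i) makes the next $d$ arrivals look like rare draws from an i.i.d.\ environment. Property (ii) makes each of them look like the completion of the awaited team.

For $k=3$, think of a driver and two riders, whose shared trip is much more valuable the more leading digits their destinations have in common. Fix a hidden random destination. Let the destination of the $i$th rider agree with it in the first $i$ digits and be random afterwards. Each new rider then sets a record together with her predecessor. Yet, given the first $j$ riders, the next two are symmetric: they share $j+1$ digits and are otherwise independent. For larger $k$ we replace common digits by shares of a secret, which reveal nothing until $d$ of them are brought together.

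Let $s_j$ be the probability that the planner uses the host between the $j$th and the $(j+1)$th arrival, given that she has not done so before. When the gaps between arrivals are chosen to mimic discounting, a performance ratio of $r$ requires in the limit that
\begin{equation}\label{e:chain}
(1-s_j)(1-s_{j+1})\cdots(1-s_{j+d-1})\,s_{j+d}\ge r\quad\text{for all }j.
\end{equation}
Multiplying these inequalities gives $r\le\max_s s(1-s)^d=\rho_k$.

\section{Markets with Departures}\label{s:dep}

Now suppose that agents do not wait forever. At the end of each round, each unmatched agent stays with probability $\beta\in(0,1]$ and otherwise leaves, independently of everything else. The planner knows $\beta$, and she learns of a departure only after it has happened. Histories also record departures, and all other definitions are unchanged.

Clearing the whole pool is now risky. A very large pool can supply partners to rare newcomers for much longer than the typical stay of an agent. A single clearing may spend this entire stock on worthless matches. Yet clearing must be frequent enough to serve the newcomers before they leave. So we clear only a part of the pool at a time.

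Let
\[
q=\frac{1-\delta\beta}{2-\delta\beta}.
\]
\emph{Partial clearing} is the following rule. In each round, with probability $1-q$ no team is formed. With probability $q$ the planner draws an integer $L\ge1$ with $\Pr(L=l)=q(1-q)^{l-1}$. With probability $1-\delta^L$ she then calls everyone in the pool. Otherwise she calls each agent independently with probability $1-\beta^L$. She forms a matching of maximal value among the agents called.

\begin{theorem}\label{t:dep}
Let the market be pairwise, and let $\delta\in(0,1)$ and $\beta\in(0,1]$.

(a) Partial clearing has a performance ratio of at least $1/16$.

(b) If the market is two-sided and unbounded, then no rule has a performance ratio above $1/4$.
\end{theorem}

Part (a) is proved in Appendix \ref{a:dep}, and part (b) in Appendix \ref{a:quarter}.

The idea behind part (a) is to treat a call as a jump of $L$ rounds in a virtual market that is run by an informed planner. The agents called are those who would have left during the jump. A pair formed by the informed planner is available to our rule if its members arrive outside the jumps and leave during the same jump. The probability of this event is bounded below for every pair.

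\section{Conclusion}

A planner who knows nothing about the distribution of arrivals can still run a matching market with a fixed bound on her loss. When cohorts are i.i.d.\ and agents wait, she needs only to solve a static matching problem at random times, at a rate that depends on the discount factor and the maximal team size. Across all markets with that team size, no use of the history improves the guarantee. The ratio $1/4$ of sequential search is the case $k=2$ of the formula $(k-1)^{k-1}/k^k$.

Some questions remain open. With departures, our bounds for pairs differ by a factor of four, and we have not treated larger teams or departure rates that vary across types. For $k\ge3$ our upper bound uses a market built for the purpose, so particular markets, such as kidney exchange, may admit better guarantees. Finally, the clubs in Proposition \ref{p:club} admit future members by type alone. Coalitions that also select on the date of arrival call for a separate analysis.

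\appendix

\section{First Insights and Two-Sided Markets}

\subsection{Proofs of Propositions \ref{p:hist} and \ref{p:det}}\label{a:first}
For Proposition \ref{p:hist}, let $G$ be uniform over the cohorts in $h$, and let $F_\eta=(1-\eta)F+\eta G$. Only finitely many types can occur, and the sizes of cohorts and teams are bounded. So there is a constant $K$ such that the teams formed in rounds $0,\dots,t$ are worth at most $K(t+1)$ in total. Couple the two environments so that, given $T$, their first $T$ cohorts differ with probability at most $\eta T$. By \eqref{e:horizon},
\[
|U_p(F_\eta,h)-U_p(F,h)|\le\eta K\,\E[T(T+1)]\quad\text{for all }p.
\]
The same argument applies with departures.

For Proposition \ref{p:det}, let $F_0$ denote the environment in which all cohorts are empty. Let $x$ be a type with unbounded match values. Consider a history whose pool is a single team, with value $y>0$, that includes an agent of type $x$. If the rule never forms this team under $F_0$, then its payoff is zero while the optimal payoff is $y$. Otherwise there is a history $h$ with this pool at which the rule forms the team with certainty. Let $F$ bring, in each round, one agent whose match with $x$ is worth $z$. Then $U_p(F,h)=y$ and $V(F,h)\ge\delta z$, where $z$ can be arbitrarily large. \qed

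\subsection{Proof of Theorems \ref{t:pairs}(b) and \ref{t:dep}(b)}\label{a:quarter}
Let $\beta\in(0,1]$, where $\beta=1$ is the model without departures, and let $\lambda=\delta\beta$. Fix a rule $p$. We show that $R_p\le1/4$.

Let $x$ be a type with unbounded match values. Let $\mathcal H$ be the set of histories $h$ whose pool has positive surplus $y(h)$ and consists of one agent of type $x$, the searcher, and some agents from the other side. Define
\[
\bar s=\sup_{h\in\mathcal H}\frac{U_p(F_0,h)}{y(h)}\in[0,1].
\]
Fix $\eta>0$ and a history $h\in\mathcal H$ at which this ratio is at least $\bar s-\eta$. Let $\tau$ be the round in which the searcher is matched under $F_0$, with $\tau=\infty$ if she never is. Then $\E\delta^\tau\ge\bar s-\eta$. The probability that she is in the pool at the start of round $t$ under $F_0$ is $\pi_t=\beta^t-\E[\beta^{t-\tau};\,\tau<t]$. Hence
\[
\sum_{t\ge1}\delta^t\pi_t=\frac\lambda{1-\lambda}\,(1-\E\delta^\tau)\le\frac\lambda{1-\lambda}\,(1-\bar s+\eta).
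\]
Let $F$ bring, with probability $\eps$, one agent whose match with the searcher is worth $z>y(h)$, and otherwise nobody. Waiting for this agent shows that
\[
V(F,h)\ge\frac{\eps\lambda z}{1-\lambda+\eps\lambda}.
\]
Now consider $U_p(F,h)$. Matches with agents in the current pool contribute at most $y(h)$. Matches made after two or more new agents have arrived contribute at most $z\,(\eps\delta/(1-\delta))^2$. It remains to count matches with the first new agent that are made before a second one arrives. The first new agent arrives in round $t$ and finds the searcher in the pool with probability at most $\eps\pi_t$. The resulting history is in $\mathcal H$ and has surplus $z$, and until the next arrival the rule acts as it does under $F_0$. So these matches contribute at most $\eps\bar sz\sum_{t\ge1}\delta^t\pi_t$.

Letting $z\to\infty$, then $\eps\to0$, and then $\eta\to0$, we obtain $R_p\le\bar s(1-\bar s)\le1/4$. \qed

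\section{General Markets}\label{a:teams}

We prove Theorem \ref{t:teams}(b). For $k=2$ it follows from Appendix \ref{a:quarter}, applied to any countable unbounded two-sided market. So let $k\ge3$ and $d=k-1$.

\subsection{The Market}
For each integer $n>d$ fix a finite field $\F_n$ with more than $n^{k+1}$ elements, and let $X_n=\F_n\times(\F_n)^n$. A type in $X_n$ consists of a \emph{label} and $n$ \emph{coordinates}. The set of types $X$ is the disjoint union of the sets $X_n$ and one further type, the host.

A team consists of a host and $d$ agents with distinct labels whose types lie in the same $X_n$. These $d$ types \emph{agree in coordinate $l$} if the $d$ points (label, $l$th coordinate) lie on the graph of a polynomial over $\F_n$ of degree at most $d-2$. Their \emph{level} is the largest $l$ in which they agree, or $0$ if there is none. The value of the team is
\[
w=n^{k\cdot\text{level}}.
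\]
There are no other teams. Note that this market does not depend on $\delta$.

\subsection{The Sequence of Guests}
Fix $n$. Let $\xi_1,\dots,\xi_n$ be a uniformly random sequence of distinct elements of $\F_n$. Independently, let $Q_1,\dots,Q_n$ be independent and uniformly random polynomials over $\F_n$ of degree at most $d-2$. Define types $b_1,\dots,b_n\in X_n$ as follows. The label of $b_i$ is $\xi_i$. Its $l$th coordinate is $Q_l(\xi_i)$ if $l\le i$, and is an independent uniform element of $\F_n$ if $l>i$.

For $0\le j\le n-d$, let $B_j$ be the unordered set $\{b_{j+1},\dots,b_{j+d}\}$. Call $B_j$ \emph{dominant} if its level is higher than that of every other $d$-element subset of $\{b_1,\dots,b_j\}\cup B_j$.

\begin{lemma}\label{l:seq}
Let $0\le j\le n-d$.

(i) Given $b_1,\dots,b_j$ and $B_j$, the sequence $(b_{j+1},\dots,b_{j+d})$ is a uniformly random ordering of $B_j$.

(ii) The set $B_j$ is dominant with probability at least $1-1/n$.
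\end{lemma}

\begin{proof}
By interpolation, the values of $Q_l$ at any $d-1$ or fewer distinct points are independent and uniform.

(i) Condition on the labels. For each $l$, consider the column formed by the $l$th coordinates of $b_1,\dots,b_{j+d}$. These columns are independent. If $l\le j+1$, then each of the last $d$ entries of the column is the value of $Q_l$ at the corresponding label. If $l\ge j+2$, then at most $d-1$ entries of the column are values of $Q_l$, so all its entries are independent and uniform. Both descriptions treat the last $d$ types symmetrically, and the labels are exchangeable. So the distribution of $(b_1,\dots,b_{j+d})$ is invariant under permutations of the last $d$ terms.

(ii) Take any $d$ of the types $b_1,\dots,b_n$, and let $i$ be the smallest of their indices. They agree in coordinate $i$, because all $d$ points lie on the graph of $Q_i$. Now let $l>i$. The points of the other $d-1$ types determine a unique polynomial of degree at most $d-2$, and the $l$th coordinate of $b_i$ is uniform and independent of it. So the types agree in coordinate $l$ with probability $1/|\F_n|$. There are at most $n^d$ sets and $n$ coordinates. Hence, with probability at least $1-n^k/|\F_n|\ge1-1/n$, the level of every $d$-element set equals its smallest index. In this event $B_j$ has level $j+1$, and all other $d$-element subsets of $\{b_1,\dots,b_{j+d}\}$ have level at most $j$.
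\end{proof}

\subsection{Testing a Rule}
Fix $\delta$ and a rule $p$, and let $r=R_p$. We run $p$ against the following arrival process. The process is not i.i.d., and serves only to select the histories and environments in which $p$ is evaluated.

A single host arrives in round $0$. Let $G_1,\dots,G_{n+1}$ be independent of each other and of the types, with
\[
\Pr(G_i=g)=(1-\delta)\delta^{g-1},\qquad g=1,2,\dots
\]
For $i=1,\dots,n$, an agent of type $b_i$ arrives in round $G_1+\dots+G_i$. Nobody else arrives. For $j=0,\dots,n$, \emph{stage $j$} consists of the $G_{j+1}$ rounds that begin with the arrival of $b_j$, or with the arrival of the host if $j=0$.

As there is only one host, the rule forms at most one team. Let $N$ be the stage in which it does so, with $N=n+1$ if it forms no team in these stages. Let
\[
a^n_j=\Pr(N\ge j).
\]

\begin{lemma}\label{l:test}
There is a constant $K$, which depends only on $k$ and $\delta$, such that
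\[
a^n_{j+d}-a^n_{j+d+1}\ge r\,a^n_j-\frac Kn\quad\text{for all }0\le j\le n-d.
\]
\end{lemma}

\begin{proof}
Condition on $b_1,\dots,b_j$, on $G_1,\dots,G_j$, on $B_j$, and on the event $N\ge j$. This determines the history $h$ in the first round of stage $j$, and whether $B_j$ is dominant. Let $\sigma$ be the conditional probability that $N=j+d$.

We first compute $\sigma$. Take an ordering $o$ of $B_j$ and positive integers $g=(g_1,\dots,g_d)$, and write $|g|=g_1+\dots+g_d$. Consider the continuation of $h$ in which the types in $B_j$ arrive one at a time, in the order $o$ and with gaps $g$, and nobody else ever arrives. Let $\phi(o,g,t)$ be the probability that, along this continuation, the rule forms its team exactly $t\ge0$ rounds after the last arrival.

The event $N\ge j$ depends only on earlier arrivals and on the rule's own lotteries. So, by Lemma \ref{l:seq}(i), the order of $B_j$ is conditionally uniform. The remaining gaps are independent of this order, and $\Pr(G_{j+d+1}>t)=\delta^t$. Therefore
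\begin{equation}\label{e:sigma}
\sigma=\frac1D\sum_{o,g,t}\delta^{|g|+t}\phi(o,g,t),\qquad\text{where }D=d!\Big(\frac\delta{1-\delta}\Big)^d.
\end{equation}

Now suppose that $B_j$ is dominant, and let $\eps=1/n$. Let $F$ be the environment in which each type in $B_j$ arrives alone with probability $\eps$, and nobody arrives with probability $1-d\eps$. Measure values in units of the team that consists of the host and $B_j$, which we call the top team. By dominance, every other team that can be formed after $h$ under $F$ is worth at most $n^{-k}=\eps^{d+1}$.

An informed planner can wait for the next $d$ arrivals and form the top team if their types are distinct. So
\begin{equation}\label{e:Vlow}
V(F,h)\ge d!\Big(\frac{\eps\delta}{1-\delta+d\eps\delta}\Big)^d.
\end{equation}

We bound $U_p(F,h)$ by distinguishing three events. First, the rule may form a team other than the top team. This contributes at most $\eps^{d+1}$. Second, it may form the top team after more than $d$ arrivals. This contributes at most the expected discount factor at the $(d+1)$th arrival, which is at most $(d\eps\delta/(1-\delta))^{d+1}$. Third, it may form the top team after exactly $d$ arrivals. In this case the arrivals up to that round follow one of the continuations $(o,g)$ above, and each such path has probability at most $\eps^d$ under $F$. By \eqref{e:sigma}, this contributes at most $D\eps^d\sigma$. Altogether,
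\[
U_p(F,h)\le D\eps^d\sigma+\Big(1+\Big(\frac{d\delta}{1-\delta}\Big)^{d+1}\Big)\eps^{d+1}.
\]
Dividing by \eqref{e:Vlow} and using $\sigma\le1$, we obtain
\[
r\le\frac{U_p(F,h)}{V(F,h)}\le\sigma+\frac{K'}n,
\]
where $K'$ depends only on $k$ and $\delta$.

Finally, take expectations over the event that $N\ge j$ and $B_j$ is dominant. By Lemma \ref{l:seq}(ii), this event has probability at least $a_j^n-1/n$. Since $r\le1$, we get $\Pr(N=j+d)\ge ra_j^n-(K'+1)/n$.
\end{proof}

\subsection{Completing the Proof}
We may assume that $r>0$. By a diagonal argument, there is a subsequence of $n$ along which $a_j^n$ converges to a limit $a_j$ for every $j$. The sequence $(a_j)$ is nonincreasing, $a_0=1$, and by Lemma \ref{l:test},
\[
a_{j+d}-a_{j+d+1}\ge r\,a_j\quad\text{for all }j\ge0.
\]
In particular $a_{j+d}\ge ra_j$, so all $a_j$ are positive. Let $s_j=1-a_{j+1}/a_j\in[0,1)$. Dividing the displayed inequality by $a_j$ gives \eqref{e:chain}.

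Multiply \eqref{e:chain} over $j=0,\dots,m-1$, where $m>d$. For each $i$ with $d\le i\le m-1$, the product contains the factor $s_i$ once and the factor $1-s_i$ exactly $d$ times. All other factors are at most $1$. Hence
\[
r^m\le\prod_{i=d}^{m-1}s_i(1-s_i)^d\le\rho_k^{\,m-d}.
\]
Taking $m$th roots and letting $m\to\infty$ yields $r\le\rho_k$. \qed

\section{Markets with Departures}\label{a:dep}

We prove Theorem \ref{t:dep}(a). Fix an environment $F$ and a history $h$ with pool $P$. Let
\[
\lambda=\delta\beta,\qquad\theta=\delta\beta^2,\qquad\text{so that}\quad q=\frac{1-\lambda}{2-\lambda}.
\]
We analyze the variant of partial clearing that discards agents who are called but not matched. This can only lower the payoff, because the agents who have never been called evolve in the same way under both variants, and $f$ is nondecreasing. Let $\tilde U(P)$ be the payoff of this variant.

\subsection{A Virtual Market}
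Consider a virtual market with pool $P$, environment $F$, and horizon $T$ as in \eqref{e:horizon}. Call the transition from round $t-1$ to round $t$ \emph{step $t$}. In each step the market ends with probability $1-\delta$. If it does not end, then each agent departs with probability $1-\beta$, and then a cohort arrives. We draw departure times for all agents, whether or not they have been matched.

Independently of all this, color the steps white or black by a Markov chain that starts from white at step $0$ and switches color with probability $q$. From the colored virtual market we construct a real market as follows.
\begin{itemize}
\item A white step is a transition of the real market to its next round, with the same departures and arrivals. If the virtual market ends in a white step, then the real market ends. This accounts for discounting.
\item A maximal run of black steps is a call in the current real round. Cohorts that arrive during the run never enter the real market. The real agents who depart during the run are called. If the virtual market ends during the run, then all real agents are called, and we speak of a \emph{general call}.
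\end{itemize}
A white step is followed by a black run with probability $q$, and the length of a run has the distribution of $L$. Given $L$, the virtual market ends during the run with probability $1-\delta^L$. Otherwise each agent departs during the run independently with probability $1-\beta^L$. So this construction reproduces our variant of partial clearing, up to and including the first general call.

Let $A(P)$ be the expected value of the pairs formed in the real market up to that point, and let $\kappa$ be the probability that the virtual market ends in a black step. A general call empties the real pool, so $\tilde U(P)=A(P)+\kappa\tilde U(\varnothing)$. Iterating,
\begin{equation}\label{e:renew}
\tilde U(P)\ge A(P)+\frac\kappa{1-\kappa}A(\varnothing).
\end{equation}

We record two facts about the colors. Let $\zeta=1-2q=\lambda/(2-\lambda)>0$. Two steps that are $g$ apart have the same color with probability $(1+\zeta^g)/2$. So, first, any given step is white with probability at least $1/2$, and any two given steps are both white with probability at least $1/4$. Second, let $G\ge1$ be independent of the colors, with $\Pr(G>g)=u^g$. Then, given the colors up to step $t$, step $t+G$ is black with probability at least
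\begin{equation}\label{e:psi}
\psi(u)=\frac{1-\E\zeta^G}2=\frac{1-\zeta}{2(1-u\zeta)}=\frac{1-\lambda}{2-\lambda-u\lambda},
\end{equation}
with equality if step $t$ is white. In particular, $\kappa=\psi(\delta)$.

\subsection{Capturing the Pairs of Another Rule}
Let an arbitrary rule $p'$ operate in the virtual market from $h$ on, without observing the colors. By \eqref{e:horizon}, $U_{p'}(F,h)=V_1+V_2$, where $V_1$ is the expected value of the pairs that it forms by round $T$ and that have a member in $P$, and $V_2$ is the expected value of the other pairs that it forms by round $T$.

Call such a pair \emph{captured} if both its members belong to the real market and are called in the same call. Captured pairs are disjoint, and each call yields a matching of maximal value. So $A(P)$ is at least the expected value of the captured pairs.

Condition on $T\ge t$ and on everything that $p'$ has seen and done up to round $t$, and consider a pair formed in that round. Both members belong to the real market with probability at least $1/2$ if one of them is in $P$, and with probability at least $1/4$ otherwise. Condition also on colors up to step $t$ for which this is so.

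Let $t+G$ be the first later step in which the virtual market ends or one of the two members departs. Then $\Pr(G>g)=\theta^g$, so this step is black with probability at least $\psi(\theta)$. Suppose that it is black. With probability $2(\lambda-\theta)/(1-\theta)$, the market does not end in this step and exactly one member departs. In all other cases the pair is captured. In the former case the pair is captured if the run continues until the other member departs or the market ends, which has probability
\[
\sum_{g\ge1}(1-q)^g\lambda^{g-1}(1-\lambda)=\frac12.
\]
Altogether, a pair whose members belong to the real market is captured with probability at least
\[
c=\psi(\theta)\Big(1-\frac{\lambda-\theta}{1-\theta}\Big)=\frac1{\alpha(2+\lambda\alpha)},\qquad\text{where }\alpha=\frac{1-\theta}{1-\lambda}.
\]
Hence $A(P)\ge cV_1/2+cV_2/4$.

Now keep the same virtual market and the same rule $p'$, but leave the agents in $P$ out of the real market. The same argument gives $A(\varnothing)\ge cV_2/4$. By \eqref{e:renew},
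\begin{equation}\label{e:depfinal}
\tilde U(P)\ge\frac c2\,V_1+\frac c{4(1-\kappa)}\,V_2.
\end{equation}

\subsection{Completing the Proof}
It remains to show that both coefficients in \eqref{e:depfinal} are at least $1/16$. Since $\lambda^2\le\theta\le\lambda$, we have $1\le\alpha\le2$. So
\[
c\ge\frac1{\alpha(2+\alpha)}\ge\frac18,
\]
which settles the first coefficient.

For the second, let $\alpha'=(1-\delta\lambda)/(1-\lambda)$. By \eqref{e:psi}, $1/(1-\kappa)=1+1/\alpha'$. As $\beta+\delta\ge2\sqrt\lambda$,
\[
\alpha+\alpha'=\frac{2-\lambda(\beta+\delta)}{1-\lambda}\le\frac{2(1-\lambda^{3/2})}{1-\lambda}\le3.
\]
Therefore
\[
\frac c{1-\kappa}\ge\frac{4-\alpha}{\alpha(2+\alpha)(3-\alpha)}\ge\frac14,
\]
where the last inequality holds because
\[
4(4-\alpha)-\alpha(2+\alpha)(3-\alpha)=(2-\alpha)(8-\alpha-\alpha^2)\ge0.
\]
So $\tilde U(P)\ge U_{p'}(F,h)/16$. Taking the supremum over $p'$ completes the proof. \qed

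\end{document}
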